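\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,dsfont}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}_n}
\newcommand{\one}{\mathds{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hth}{\widehat\theta}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\hd}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\pend}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Sharp thresholds for the root-$n$ consistency and efficiency of\\ least sum of squares of trimmed residuals regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least sum of squares of trimmed residuals (LST) estimator of Zuo and Zuo (2022) discards the residuals lying more than $\alpha$ MADs from their median and minimizes the sum of squares of the others. It has been stated to be root-$n$ consistent and asymptotically normal for every $\alpha\ge1$. We show that this fails for every fixed $\alpha>1$, and we determine exactly which sequences of levels $\alpha_n$ give root-$n$ consistency.

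Let $f$ be a smooth, symmetric, unimodal error density with finite variance, and put $c_n=\alpha_n\mathrm{MAD}(f)$ and $\lambda_n=2\sqrt n\,c_nf(c_n)$. For a bounded design with a bounded density, LST is root-$n$ consistent if and only if $\lambda_n\to0$ along every subsequence on which $n(\alpha_n-1)/\log n\to\infty$.

With only two moments of the design, we obtain four limit laws for the slopes: a normal law at $\alpha=1$, a cube-root law, a law generated by a Poisson hyperplane process when $\lambda_n\to\lambda\in(0,\infty)$, and the least squares limit when $\lambda_n\to0$. In the last case LST is fully efficient at normal errors while its breakdown point tends to $50\%$.

\medskip\noindent\textbf{Running title:} thresholds for the least squares of trimmed residuals.
\end{abstract}

\section{Introduction}
Consider independent observations $(x_i',y_i)'$, $i=1,\dots,n$, from the linear model
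\[
y=w'\beta_0+e,\qquad w=(1,x')',\qquad \beta_0\in\R^p,
\]
where $p\ge2$ is fixed. A candidate $\beta$ has residuals $r_i(\beta)=y_i-w_i'\beta$. The least squares (LS) estimator minimizes $\sum r_i^2$. It is efficient at normal errors, but one bad observation can move it arbitrarily far.

High-breakdown replacements include least median of squares (LMS) and least trimmed squares (LTS), both due to Rousseeuw (1984), and MM-estimators (Yohai (1987)). Their large sample behavior varies widely. LTS converges at rate $\sqrt n$, with about $7\%$ normal efficiency when half of the data are trimmed (Rousseeuw and Leroy (1987), V\'{\i}\v{s}ek (2006)). LMS converges at rate $n^{1/3}$ (Kim and Pollard (1990) (KP90)).

Zuo and Zuo (2022) (ZZ22) introduced LST, which retains the residuals within $\alpha$ median absolute deviations (MADs) of their median. Theorems 4.3 and 5.1 of ZZ22 state that LST is root-$n$ consistent and asymptotically normal for every $\alpha\ge1$; see also Zuo (2022). Its asymptotic efficiency is left open there.

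Those proofs treat the objective function as continuous and assign derivative zero to the trimming indicator. When $\alpha>1$, however, the objective jumps by a squared residual each time an observation crosses the trimming boundary, so a fit can gain by expelling observations. For which levels does this gain spoil the root-$n$ rate, and what replaces the normal limit? We answer the first question by a necessary and sufficient condition (Theorem 3.1) and the second by four limit laws (Theorem 4.1). The normal model gives a preview.

\hd{Example 1.1} Let $x$ and $e$ be independent and standard normal, let $c_n=\alpha_n\Phi^{-1}(3/4)$, and let $\hth$ be the estimation error of the LST slopes.
\begin{center}
\begin{tabular}{lll}
trimming level & normalized error & limit\\ \hline
$\alpha_n=1$ & $\sqrt n\,\hth$ & $\mathcal N(0,14.0\,I)$\\
$\alpha_n=\alpha>1$ & $n^{1/3}\hth$ & non-normal\\
$c_n^2-\log n-\log\log n\to z\in\R$ & $\sqrt{n/\log n}\;\hth$ & non-normal, with an atom at $0$\\
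$c_n^2-\log n-\log\log n\to\infty$ & $\sqrt n\,\hth$ & $\mathcal N(0,I)$\\ \hline
\end{tabular}
\end{center}
For the first row, the formula in Theorem 5.1 of ZZ22 gives variance $0.285$, which is below the information bound $1$. \pend

The rest of the article runs as follows. Section 2 defines LST and decomposes its objective function. Section 3 characterizes root-$n$ consistency. Section 4 gives the limit laws and the efficiency. Section 5 discusses related work and what remains open. The longer proofs are in the Appendix.

\section{The LST estimator and its objective function}
\subsection{Definition and assumptions}
We use the following assumptions. The third is needed only for levels that are extremely close, but not equal, to one.

\hd{(A1)} $x$ and $e$ are independent, $E\|x\|^2<\infty$, and $P(x\in H)<1/2$ for every affine hyperplane $H$.

\hd{(A2)} $e$ has an even, continuously differentiable density $f$ that is strictly decreasing on $[0,\infty)$. Moreover $Ee^2<\infty$, and $v^2f'(v)\to0$ as $v\to\infty$.

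\hd{(A3)} $x$ is bounded and has a bounded density.

\medskip
Normal and logistic errors satisfy (A2), as do Student errors with more than two degrees of freedom. Write $\beta=(a,\theta')'$ with $\theta\in\R^d$ and $d=p-1$. By equivariance we assume throughout that
\[
\beta_0=0,\qquad Ex=0,\qquad \mathrm{Cov}(x)=I_d .
\]
Then $r_i(\beta)=u_i(\theta)-a$, where $u_i(\theta)=e_i-x_i'\theta$. Let $m_n(\theta)$ and $s_n(\theta)$ be the median and MAD of the $u_i(\theta)$; for even $n$, a median is the average of the two middle values. For a deterministic level $\alpha_n\ge1$ put
\[
b_n^\pm(\theta)=m_n(\theta)\pm\alpha_ns_n(\theta),\quad I(\theta)=\{i:b_n^-(\theta)\le u_i(\theta)\le b_n^+(\theta)\},\quad K_n(\theta)=|I(\theta)|.
\]
The retained set $I(\theta)$ does not depend on the intercept, and $K_n(\theta)\ge k_n:=\lfloor(n+1)/2\rfloor$. Almost surely no regression hyperplane contains more than $p$ observations, so the convention of ZZ22 for a majority of tied residuals is not invoked when $n>2p$.

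\hd{Definition} Let $Q_n(\beta)=\sum_{i\in I(\theta)}r_i^2(\beta)$. An \emph{LST estimator} is any statistic $\hb=(\widehat a,\hth')'$ with
\[
Q_n(\hb)\le\inf_\beta Q_n(\beta)+o_p(1).
\]
The tolerance is needed because $Q_n$ is upper, not lower, semicontinuous and need not attain its infimum. It is the tolerance allowed in Lemma 5.1(iii) of ZZ22. Exact minimizers, when they exist, are included.

Let $F$ be the distribution function of $e$ and $q=F^{-1}(3/4)$ its MAD. Suppressing $n$ in $c$, $\rho$, $\kappa$, $D$, $A$ and $B$, set
\begin{gather*}
c=\alpha_nq,\qquad \rho=c/\sqrt n,\qquad \lambda_n=2\sqrt n\,cf(c),\qquad \kappa=\alpha_nf(c)/f(q),\\
D=2F(c)-1-2cf(c),\qquad A=D+c^2\{f'(c)-\kappa f'(q)\},\qquad B=2c^4\{f(c)+\kappa^2f(q)\}.
\end{gather*}
At level one, $D$ and $A$ both equal $D_1:=1/2-2qf(q)>0$, and $D\ge D_1$ at every level.

\subsection{Properties of the objective function}
Put $\chi(v)=\min(v^2,c^2)$ and $L_n(\beta)=\sum_i\{\chi(r_i(\beta))-\chi(e_i)\}$. Let $\Gamma_n(\beta)\ge0$ be the sum of $|r_i^2(\beta)-c^2|$ over the indices that belong to exactly one of $I(\theta)$ and $\{i:|r_i(\beta)|\le c\}$.

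\hd{Lemma 2.1} For every $\beta$,
\begin{equation}\label{dec}
Q_n(\beta)-Q_n(0)=L_n(\beta)+c^2\{K_n(\theta)-K_n(0)\}+\Gamma_n(\beta)-\Gamma_n(0).
\end{equation}
\textbf{Proof}: The difference $r_i^2\one(i\in I)-\chi(r_i)+c^2\one(i\notin I)$ equals $|r_i^2-c^2|$ if $i$ belongs to exactly one of the two sets, and zero otherwise. Sum over $i$, at $\beta$ and at $0$. \pend

Thus LST minimizes a truncated quadratic loss plus a charge of $c^2$ for each retained observation, up to the remainder $\Gamma_n$. A slope change of size $\rho$ costs about $Dc^2$ in the truncated loss, and it carries a number of observations of order $\lambda_n$ across the boundary. This explains the role of $\lambda_n$.

\section{Root-$n$ consistency}
\hd{Theorem 3.1} Assume (A1)--(A3). Then $\hb-\beta_0=O_p(n^{-1/2})$ if and only if
\begin{equation}\label{iff}
\lambda_n\to0\ \text{ along every subsequence on which }\ n(\alpha_n-1)/\log n\to\infty .
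\end{equation}
Without (A3), condition (\ref{iff}) is still necessary, and each of $\alpha_n\equiv1$ and $\lambda_n\to0$ is sufficient.

\medskip
The proof uses Theorem 4.1 and two lemmas on bounded levels.

\hd{Lemma 3.1} Assume (A1)--(A2). If $\alpha_n$ is bounded and $n(\alpha_n-1)/\log n\to\infty$, then $\sqrt n\|\hth\|\to\infty$ in probability.

\hd{Lemma 3.2} Assume (A1)--(A2). If $\alpha_n\equiv1$, or if (A3) holds and $n(\alpha_n-1)=O(\log n)$, then $\hb=O_p(n^{-1/2})$.

\hd{Proof of the lemmas}: See the Appendix. \pend

\noindent\textbf{Proof of Theorem 3.1}: All results of this article hold along subsequences. Suppose that (\ref{iff}) fails. Along some subsequence we have $n(\alpha_n-1)/\log n\to\infty$, $\lambda_n\to\lambda\in(0,\infty]$ and $\alpha_n\to\alpha_\infty\in[1,\infty]$. If $\alpha_\infty<\infty$, Lemma 3.1 rules out the root-$n$ rate. If $\alpha_\infty=\infty$, then Theorem 4.1(ii) or (iii) applies, with a normalizing factor that is $o(\sqrt n)$ and a limit that is not almost surely zero. This also rules out the root-$n$ rate.

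Conversely, under (\ref{iff}) every subsequence has a further subsequence on which either $n(\alpha_n-1)=O(\log n)$ or $\lambda_n\to0$. Apply Lemma 3.2 or Theorem 4.1(iv). \pend

\noindent\textbf{Remarks 3.1}

\textbf{(I)} Among fixed levels, only $\alpha=1$ gives root-$n$ consistency. So Theorems 4.3 and 5.1 of ZZ22 fail for every $\alpha>1$, even in the normal model.

\textbf{(II)} One might expect the lower threshold to be at $\alpha_n-1\asymp1/n$, where a bounded number of extra residuals is retained. The logarithm appears because the estimator can search about $n^{d/2}$ nearly independent slopes within distance $n^{-1/2}$, and it finds one that retains unusually few residuals.

\section{Asymptotic distribution}
\subsection{Two non-normal laws}
Let $W$ be a centered Gaussian field on $\R^d$ with continuous paths, $W(0)=0$ and $E\{W(s)-W(t)\}^2=E|x'(s-t)|$. Let $\xi$ be $x$ multiplied by an independent fair sign. For $\lambda>0$, let $\{(\zeta_j,\xi_j)\}$ be a Poisson process on $\R\times\R^d$ with intensity $\lambda\,d\zeta\,P(d\xi)$. Define
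\begin{gather*}
N_\lambda(t)=\sum_j\{\one(\zeta_j<\xi_j't)-\one(\zeta_j<0)\},\\
T=\arg\min_t\{\|t\|^2+W(t)\},\qquad T_\lambda=\arg\min_t\{\|t\|^2+N_\lambda(t)\}.
\end{gather*}
Here $N_\lambda(t)$ is a signed count of the hyperplanes $\{\xi_j't=\zeta_j\}$ that separate $t$ from the origin.

\hd{Lemma 4.1} Under (A1), $T$ and $T_\lambda$ exist and are unique almost surely. Moreover $P(T=0)=0$, $T$ is not normal, and $0<P(T_\lambda=0)<1$.

\hd{Proof}: See the Appendix. \pend

\subsection{Limit laws of LST}
For levels with a limit $\alpha_\infty\in(1,\infty)$, and only for those, we need an identification condition.

\hd{(A4)} At level $\alpha_\infty$ we have $A>0$, and $\beta_0$ is the only minimizer of the population objective $Q(\beta)=E\,r^2\one(|r-\mathrm{Med}(r)|\le\alpha_\infty\mathrm{MAD}(r))$, where $r=y-w'\beta$.

\medskip
If $x$ is normal and $e\sim\mathcal N(0,\sigma^2)$, then $A=D$ and $Q(\beta)=(\sigma^2+\|\theta\|^2)D+a^2(2F(c)-1)$. In that model (A4) holds at every level.

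\hd{Theorem 4.1} Assume (A1)--(A2).
\begin{itemize}
\item[(i)] If $\alpha_n\equiv1$, or if (A3) holds and $n(\alpha_n-1)=o(\log n)$, then
\[
\sqrt n\,\hth\dto\mathcal N\big(0,\;D_1^{-2}E\{e^2\one(|e|\le q)\}\,I_d\big).
\]
\item[(ii)] Let $\alpha_n\to\alpha_\infty\in[1,\infty]$, $n^{1/3}(\alpha_n-1)\to\infty$ and $\lambda_n\to\infty$. If $1<\alpha_\infty<\infty$, assume (A4). Then
\[
(nA^2/B)^{1/3}\,\hth\dto T .
\]
\item[(iii)] If $\lambda_n\to\lambda\in(0,\infty)$, then $(\sqrt n/c)\,\hth\dto T_\lambda$.
\item[(iv)] If $\lambda_n\to0$, then $\sqrt n\,\hb=n^{-1/2}\sum_iw_ie_i+o_p(1)$. That is, $\hb=\hb_{ls}+o_p(n^{-1/2})$.
\end{itemize}
In all four cases the intercept is asymptotically normal, with
\begin{equation}\label{int}
\sqrt n\,\widehat a=U_n+o_p(1),\qquad U_n:=\frac1{\sqrt n}\sum_i\frac{e_i\one(|e_i|\le c)+cf(c)\sgn(e_i)/f(0)}{2F(c)-1}.
\end{equation}
\textbf{Proof}: See the Appendix. \pend

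\noindent\textbf{Corollary 4.1} Assume (A1)--(A2) and $\liminf\alpha_n>1$. Then root-$n$ consistency of LST, asymptotic equivalence to LS, and $\lambda_n\to0$ are all equivalent. For normal errors of any variance, with $z_n=\alpha_n\Phi^{-1}(3/4)$, they hold if and only if
\[
z_n^2-\log n-\log\log n\to\infty .
\]
For Student errors with $\nu>2$ degrees of freedom, they hold if and only if $\alpha_nn^{-1/(2\nu)}\to\infty$.

\hd{Proof}: Combine Theorems 3.1 and 4.1(iv). In the normal case $\lambda_n^2=(2/\pi)nz_n^2e^{-z_n^2}$. In the Student case $\lambda_n\asymp\sqrt n\,\alpha_n^{-\nu}$. \pend

\noindent\textbf{Remarks 4.1}

\textbf{(I)} This answers the efficiency question of ZZ22. At normal errors the asymptotic efficiency of the slopes is $D_1\approx7.1\%$ for $\alpha=1$, the same as for LTS. It is zero for every fixed $\alpha>1$. It is $100\%$ for, say, $z_n=\sqrt{2\log n}$.

\textbf{(II)} Letting $\alpha_n$ grow does not harm the high finite sample breakdown point found in Theorem 3.1 of ZZ22. Here is a short check. Suppose that any $p$ of the $w_i$ are linearly independent and that no $p+1$ observations lie on a regression hyperplane. Replace at most $k_n-p-1$ observations. Fewer than $k_n$ residuals can then be tied. The median and MAD at $\beta=0$ stay bounded, and so does $Q_n(0)$. Any $\beta$ with $Q_n(\beta)\le Q_n(0)+1$ retains at least $p$ original observations, whose residuals are bounded, so $\beta$ is bounded. The breakdown point is therefore at least $(k_n-p)/n\to1/2$. The bound on $\beta$ depends on $\alpha_n$, so this is not a statement about asymptotic bias.

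\section{Final discussions}
\hd{Related work} The cube-root method, including the peeling argument of Lemma A.3, comes from KP90. For $d=1$, $T$ is a multiple of the variable of Chernoff (1964). Seo and Otsu (2018) extend the method to criteria that change with $n$. Transitions between Chernoff and Poisson-type limits occur for misspecified change-point models in Song, Banerjee and Kosorok (2016). Johansen and Nielsen (2016) obtain Poisson limits for the number of observations rejected by Huber-skip procedures with a growing cut-off. The representation (\ref{int}) is that of the scaled-deviation trimmed mean studied by Wu and Zuo (2009). Gervini and Yohai (2002) combine high breakdown with full efficiency by a two-step adaptive reweighting. The contribution here is the location of both thresholds for the LST minimizer, together with its limit laws.

\hd{Estimator and algorithm} Our results concern minimizers of $Q_n$. The algorithms of ZZ22 and of Zuo and Zuo (2025) return LS fits on a limited number of retained sets, and these need not be near-minimizers. The high simulated efficiency reported for $\alpha=3$ in the latter article therefore does not conflict with Theorem 4.1.

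\hd{Open problems} Theorem 3.1 covers every sequence of levels, but Theorem 4.1 gives no limit law when $\alpha_n-1$ is of an order between $\log n/n$ and $n^{-1/3}$, endpoints included. We have not removed (A3) from Lemma 3.2, and we have not treated asymmetric errors.

\section*{Appendix: main proofs}
\hd{Notation and tools} Write $P_n$ for the empirical measure, $\G=\sqrt n(P_n-P)$, and $J_v=\one(|e|\le v)$. Let $F_\theta$ be the distribution function of $u(\theta)=e-x'\theta$ and $F_{n,\theta}$ its empirical version. The letter $C$ denotes positive constants, ``w.h.p.'' means with probability tending to one, and $\eta_n$ is any positive sequence tending to zero. Passing to subsequences, we assume $\alpha=\alpha_n\to\alpha_\infty\in[1,\infty]$.

Every class of functions below has subgraphs defined by a bounded number of polynomial inequalities of bounded degree, and so is a VC class of bounded index. We use three standard facts about such classes.
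\begin{itemize}
\item[(E1)] A class with envelope $H$ is Glivenko--Cantelli if $PH<\infty$. If $PH^2<\infty$, it is Donsker and $E\sup|\G g|\le C(PH^2)^{1/2}$ (van der Vaart and Wellner (1996), Sections 2.4--2.6 and Theorem 2.14.1).
\item[(E2)] If $n\ell_n/\log n\to\infty$, then for some $\ep_n\to0$, w.h.p.\ $P_nS\ge(1-\ep_n)PS$ for all sets $S$ of the class with $PS\ge\ell_n$ (Boucheron, Bousquet and Lugosi (2005), Theorem 5.1).
\item[(E3)] Let $g_{n,t}$ be indexed by a compact Euclidean set, with envelopes satisfying $PH_n^2=O(1)$ and $\sup H_n=o(\sqrt n)$. Suppose that the covariances converge and that $\sup_{\|s-t\|\le\eta_n}P(g_{n,s}-g_{n,t})^2\to0$ for every $\eta_n$. Then $\G g_{n,t}$ converges weakly, in the uniform norm, to a continuous Gaussian process (van der Vaart (1998), Theorem 19.28).
\end{itemize}

Monotonicity of $f$ and $Ee^2<\infty$ give $v^3f(v)\to0$. Hence $c^2\kappa$ is bounded, $B\asymp c^4f(c)$, and $A,D\to1$ if $c\to\infty$. Since $F_\theta(v)=EF(v+x'\theta)$, $Ex=0$ and $f'$ is bounded, we have $\sup_v|F_\theta(v)-F(v)|\le C\|\theta\|^2$. Further, uniformly in $c\ge q$ and $c/2\le|v|\le2c$,
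\begin{align}
F(v+z)&=F(v)+f(v)z+O(z^2/c^2)\qquad(z\in\R),\label{t1}\\
F_\theta(v)&=F(v)+\tfrac12f'(v)\|\theta\|^2+o(\|\theta\|^2/c^2)\qquad(\theta\to0).\label{t2}
\end{align}
For $|z|\le c/4$, (\ref{t1}) is Taylor's formula with $|f'|\le C/c^2$. For larger $|z|$, each of its terms is $O(z^2/c^2)$. Also $c^2|f'(v+z)-f'(v)|\to0$ uniformly as $z\to0$. So the second-order Taylor remainder, multiplied by $c^2/z^2$, is bounded and tends to zero uniformly, and dominated convergence gives (\ref{t2}).

\hd{Lemma A.1} Uniformly in $\|\theta\|\le\eta_n$,
\begin{equation}\label{m1}
|m_n(\theta)|+|s_n(\theta)-q|\le O_p(n^{-1/2})+C\|\theta\|^2,
\end{equation}
and the same holds for the order statistics that define $m_n$ and $s_n$. Uniformly on balls of radius $o(n^{-1/4})$,
\begin{equation}\label{m2}
\sqrt n\,m_n(\theta)=\frac{\G\sgn(e)}{2f(0)}+o_p(1),\qquad \sqrt n\{s_n(\theta)-q\}=-\frac{\G J_q}{2f(q)}+o_p(1).
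\end{equation}
For fixed $M$, let $E_h=\{\,||e|-c|\le h\|x\|+M(\rho+ch^2)\}$. For $0\le h\le\eta_n$ and $R=h/\rho$,
\begin{equation}\label{eh}
nP(E_h)\le C\lambda_n(1+R)+\omega_n(1+R^2),
\end{equation}
where $\omega_n$ is bounded, and $\omega_n\to0$ if $c\to\infty$.

\hd{Proof}: By (E1), $\sup_v|F_{n,\theta}(v)-F(v)|\le O_p(n^{-1/2})+C\|\theta\|^2$. As $f$ is positive and continuous, (\ref{m1}) follows. Ties involve a bounded number of observations, so $F_{n,\theta}(m_n)$ and $F_{n,\theta}(m_n+s_n)-F_{n,\theta}(m_n-s_n)$ both equal $1/2+O(1/n)$. Linearizing these equations by asymptotic equicontinuity gives (\ref{m2}); $m_n$ cancels from the second because $f$ is even.

Put $z=h\|x\|+M\rho$. If $h\|x\|\le c/4$ and $n$ is large, then
\[
P(E_h\mid x)\le4zf(c)+2z^2\sup_{v\ge c/2}|f'(v)|+4Mch^2f(c/2).
\]
Also $nP(h\|x\|>c/4)\le16R^2E\{\|x\|^2\one(\|x\|>c/(4h))\}$. Now use $2n\rho f(c)=\lambda_n$ and $n\rho^2=c^2$. \pend

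By (\ref{m1}), for a large constant $M$ the following holds with probability as close to one as we wish:
\begin{equation}\label{ev}
|b_n^\pm(\theta)\mp c|\le M(\rho+c\|\theta\|^2)\quad\text{for all }\|\theta\|\le\eta_n,
\end{equation}
together with the corresponding statement at level one. We argue on this event. On it, for $\|\theta\|\le h\le\eta_n$, an observation outside $E_h$ is retained if and only if $|e_i|\le c$, and
\begin{equation}\label{gam}
\Gamma_n(0,\theta)\le Cc(\rho+ch^2)\,nP_n(E_h).
\end{equation}

\hd{Lemma A.2} Let $V_n=\G(weJ_c)=O_p(1)$. Uniformly in $\|\beta\|\le\eta_n$,
\begin{equation}\label{sm}
L_n(\beta)=-2\sqrt n\,\beta'V_n+nD\|\beta\|^2+o_p(1+n\|\beta\|^2).
\end{equation}
Let $\bar u(\theta)$ be the mean of the retained $u_i(\theta)$. Then $\sqrt n\,\bar u(\theta)=U_n+o_p(1)$ uniformly on balls of radius $o(n^{-1/4})$.

\hd{Proof}: For $c/2\le\pm b^\pm\le2c$, let $\Psi(z)=\int_{b^-}^{b^+}vf(v+z)\,dv$. Then
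\[
\Psi'(z)=b^+f(b^++z)-b^-f(b^-+z)-\int_{b^-}^{b^+}f(v+z)\,dv .
\]
So $\Psi'(0)$ is bounded, and $\Psi''$ is bounded for $|z|\le q/4$, uniformly in $c$ and $b^\pm$. Since also $|\Psi(z)|\le E|e|+|z|$,
\begin{equation}\label{psi}
|\Psi(z)-\Psi(0)-\Psi'(0)z|\le C\min(|z|,z^2).
\end{equation}

With $\psi(v)=v\one(|v|\le c)$ we have $L_n(\beta)=-2n\int_0^1\beta'P_n[w\psi(e-tw'\beta)]\,dt$. For $b^\pm=\pm c$ we have $\Psi(0)=0$ and $\Psi'(0)=-D$, so (\ref{psi}) and dominated convergence give $P[w\psi(e-w'\beta)]=-D\beta+o(\|\beta\|)$. Next,
\[
w\psi(e-w'\beta)=we\one(|e-w'\beta|\le c)-ww'\beta\,\one(|e-w'\beta|\le c).
\]
The first term ranges over a Donsker class, and its $L_2$ distance from $weJ_c$ tends to zero with $\beta$, uniformly in $c$. The coefficient of $\beta$ in the second ranges over a Glivenko--Cantelli class. Hence $P_n[w\psi(e-w'\beta)]=n^{-1/2}V_n-D\beta+o_p(n^{-1/2}+\|\beta\|)$, which gives (\ref{sm}).

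The functions $u(\theta)\one(b^-\le u(\theta)\le b^+)$, $\|\theta\|\le1$, also form a Donsker class. At $b^\pm=b_n^\pm(\theta)$, their $L_2$ distance from $eJ_c$ is $o_p(1)$. By (\ref{psi}) and $Ex=0$, their mean is $\Psi(0)+O(\|\theta\|^2)$. By symmetry, $\Psi(0)=2m_n(\theta)\{cf(c)+o_p(1)\}$. Finish with (\ref{m2}) and $K_n(\theta)/n=2F(c)-1+o_p(1)$. \pend

Let $Y_1(\theta)=\sqrt n\,\G[\one(b^-\le u(\theta)\le b^+)-J_c]$, evaluated at $b^\pm=b_n^\pm(\theta)$. Let $Y_2(\theta)$ be the same quantity at level one. Put
\[
Y=Y_1-\kappa Y_2,\qquad R_0=\max(1,\lambda_n^{1/3}).
\]

\hd{Lemma A.3} Uniformly in $\|\theta\|\le\eta_n$,
\begin{equation}\label{cnt}
K_n(\theta)-K_n(0)=Y(\theta)-Y(0)+\{A-D+o_p(1)\}\|\theta\|^2/\rho^2+O_p(1),
\end{equation}
and $|Y(\theta)|\le\ep\|\theta\|^2/\rho^2+O_p(R_0^2)$ for each fixed $\ep>0$.

\hd{Proof}: Let $z=M(\rho+c\|\theta\|^2)$, which is $o(c)$. Linearizing $F(b_n^\pm)$ at $\pm c$ leaves an error of at most $z\sup_{|v|\le z}|f(c+v)-f(c)|$. If $\rho\ge c\|\theta\|^2$, this is $O(\rho^2/c^2)=O(1/n)$. Otherwise it is $o(\|\theta\|^2/c^2)$, because the supremum is $o(c^{-3})$. Together with (\ref{t2}), this gives
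\[
K_n(\theta)-nP_nJ_c=Y_1(\theta)+2n\alpha f(c)\{s_n(\theta)-q\}+nf'(c)\|\theta\|^2+O(1)+o(n\|\theta\|^2/c^2).
\]
At level one the retained count is $n/2+O(1)$, so in the same way
\[
n/2-nP_nJ_q=Y_2(\theta)+2nf(q)\{s_n(\theta)-q\}+nf'(q)\|\theta\|^2+O(1)+o(n\|\theta\|^2).
\]
Subtracting $\kappa$ times the second identity from the first eliminates $s_n(\theta)$. Since $c^2\kappa$ is bounded, (\ref{cnt}) follows.

Let $R\ge R_0$ and $h=\min(R\rho,\eta_n)$. Apply (E1) to all deterministic $(\theta,b^-,b^+)$ with $\|\theta\|\le h$ that obey (\ref{ev}). The envelope for $Y_1$ is $\one_{E_h}$. The envelope for $Y_2$ is the indicator of a set of probability at most $CR\rho$, and $\kappa^2n\rho\le C\lambda_n$. So $\sup_{\|\theta\|\le h}|Y(\theta)|$ is dominated by a variable whose mean is at most $C(\lambda_nR+R^2)^{1/2}\le CR_0R$. For $R=2^jR_0$, this variable exceeds $\ep R^2/4$ with probability at most $C2^{-j}/\ep$. Sum over $j\ge j_0$, use the mean bound on the ball with $j=j_0$, and take $j_0$ large. \pend

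\noindent\textbf{Lemma A.4} If $\alpha_\infty\in\{1,\infty\}$ or (A4) holds, then $\hb=o_p(1)$ and $\hb=O_p(\rho R_0)$.

\hd{Proof}: The function $b\mapsto P(w'b=0)$ is upper semicontinuous on the unit sphere, so its maximum $\pi_0$ is below $1/2$. For each $L$ we have $\limsup_{\|\beta\|\to\infty}P(|e-w'\beta|\le L)\le\pi_0$. At least $n/2$ residuals are retained, so by (E1), w.h.p.\ $Q_n(\beta)\ge nL^2(1/2-\pi_0)/2$ outside a ball depending on $L$. Since $Q_n(0)\le nP_ne^2$, the estimator lies in a fixed compact set w.h.p. On that set $m_n$ and $s_n$ converge uniformly to the population median and MAD. These are continuous in $\theta$, and the latter is positive.

If $\alpha_\infty<\infty$, then $Q_n/n$ converges uniformly on the compact set to the continuous function $Q$. It therefore suffices that $0$ be the only minimizer of $Q$. For $\alpha_\infty>1$ this is (A4). For $\alpha_\infty=1$, the identity in the proof of Lemma 2.1 gives $Q(\beta)\ge E\min\{(e-w'\beta)^2,q^2\}-q^2/2$, with equality at $0$. Moreover
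\[
E\min\{(e-z)^2,q^2\}=\int_0^q2vP(|e-z|>v)\,dv
\]
is minimized only at $z=0$, by (A2). If $\alpha_\infty=\infty$, then for each $L$, w.h.p.\ $Q_n(\beta)/n\ge P_nr^2\one(|r|\le L)$ on the compact set. As $L\to\infty$, the mean of the right side increases to $Ee^2+\|\beta\|^2$, uniformly by Dini's theorem. So $\hb=o_p(1)$ in every case.

Choose $\eta_n\ge n^{-1/4}$ with $\|\hb\|\le\eta_n$ w.h.p. By (\ref{eh}) and (\ref{gam}), $\Gamma_n(0)=O_p(c^2(1+\lambda_n)/\sqrt n)=O_p(c^2)$. Since $\Gamma_n\ge0$, (\ref{dec}), (\ref{sm}) and Lemma A.3 give, for each $\ep>0$,
\[
o_p(1)\ge Q_n(\hb)-Q_n(0)\ge n\{\min(A,D)-\ep-o_p(1)\}\|\hb\|^2-O_p(c^2R_0^2).
\]
As $\liminf\min(A,D)>0$, the rate follows. \pend

\noindent\textbf{Lemma A.5} Let $\alpha_\infty<\infty$ and $t_n=\G(xeJ_c)/D$. Uniformly for bounded $t$, we have $\Gamma_n(0,t/\sqrt n)=O_p(1)$ and
\begin{equation}\label{prof}
\min_aQ_n(a,t/\sqrt n)=\Xi_n+D\|t-t_n\|^2+c^2K_n(t/\sqrt n)+o_p(1),
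\end{equation}
where $\Xi_n$ does not depend on $t$.

\hd{Proof}: Let $\theta=t/\sqrt n$. By equicontinuity, $\sqrt n\{F_{n,\theta}(\pm c+v/\sqrt n)-F_{n,\theta}(\pm c)\}=f(c)v+o_p(1)$ uniformly for bounded $v$ and $t$. Integration by parts gives
\[
\Gamma_n(0,\theta)=cf(c)\sum_\pm n\{b_n^\pm(\theta)\mp c\}^2+o_p(1).
\]
By (\ref{m2}), this is $O_p(1)$ and is constant in $t$ up to $o_p(1)$. Next,
\begin{equation}\label{pa}
Q_n(a,\theta)=Q_n(0,\theta)-K_n(\theta)\bar u(\theta)^2+K_n(\theta)\{a-\bar u(\theta)\}^2 .
\end{equation}
By Lemma A.2, $K_n(\theta)\bar u(\theta)^2$ is also constant in $t$ up to $o_p(1)$. Now apply (\ref{dec}) and (\ref{sm}). \pend

\noindent\textbf{Proof of Lemma 4.1}

The field $W(R\,\cdot)$ has the law of $\sqrt R\,W$. By Gaussian concentration,
\[
P\Big(\sup_{\|t\|\le2R}|W(t)|\ge R^2/2\Big)\le Ce^{-R^3/C}.
\]
So $T$ exists and $P(\|T\|>R)\le Ce^{-R^3/C}$. A continuous Gaussian process with nondegenerate increments almost surely does not attain its minimum twice (KP90, Lemma 2.6), so $T$ is unique. On a line through the origin $W$ is a scaled Brownian motion, which falls below $-\|t\|^2$ near the origin. Hence $T\ne0$ almost surely. Being symmetric, $T$ is not constant, and then its tail bound excludes normality.

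The number $\Pi(R)$ of hyperplanes meeting $\{\|t\|\le R\}$ is a Poisson process in $R$ of rate $2\lambda E\|x\|$, and $|N_\lambda(t)|\le\Pi(\|t\|)$. As $N_\lambda$ is lower semicontinuous, a minimizer exists. Almost surely, hyperplanes with a common point have linearly independent normals. Near a minimizer, $N_\lambda$ is constant on the intersection of the hyperplanes through it, so the minimizer is the projection of the origin onto that intersection. Given the $\xi_j$, the squared norms of the projections for two different sets of hyperplanes differ by a nonconstant polynomial in the $\zeta_j$. Almost surely this difference is not an integer, which proves uniqueness.

With positive probability $\Pi(R)<R^2$ for all $R>0$, and then $T_\lambda=0$. With positive probability exactly one hyperplane meets the unit ball and it has $\zeta_j<0$. Then $N_\lambda(t)=-1$ for some $\|t\|<1$, so $T_\lambda\ne0$. \pend

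\noindent\textbf{Proof of Theorem 4.1(ii)--(iv)}

In (ii) and (iii) we have $\liminf\lambda_n>0$. Since $\lambda_n=2\sqrt n\,c^3f(c)/c^2$, it follows that $c=o(n^{1/4})$ and $R_0^3\le C\sqrt n/c^2$. Therefore
\begin{equation}\label{ord}
\rho R_0=o(n^{-1/4}),\qquad c\rho R_0\to0,\qquad (n^{-1/2}+\rho^2R_0^2)R_0^2\to0 .
\end{equation}
For $h=O(\rho R_0)$, (\ref{eh}) gives $nP(E_h)=O(R_0^4)$. By (\ref{gam}) and (\ref{ord}),
\begin{equation}\label{gam2}
\sup_{\|\theta\|\le h}\Gamma_n(0,\theta)=o_p(c^2R_0^2).
\end{equation}

\textbf{(ii)} Put $\delta=(B/n)^{1/3}\asymp\rho R_0$. Then
\[
nf(c)\delta\asymp\lambda_nR_0\to\infty,\qquad \frac{\delta}{c^2f(c)}\asymp\frac{R_0}{\lambda_n}\to0,\qquad \frac{\delta}{c-q}\to0 .
\]
For $(t,z_-,z_+)$ in a compact set, let
\[
g_{n,t,z}=\{2f(c)\delta\}^{-1/2}\big[\one(-c+\delta z_-\le u(\delta t)\le c+\delta z_+)-J_c\big].
\]
These functions vanish outside $\{||e|-c|\le C\delta(1+\|x\|)\}$. By (\ref{t1}), that set has conditional probability at most $Cf(c)\delta(1+\|x\|)+C\delta^2(1+\|x\|)^2/c^2$ given $x$. So the envelope conditions of (E3) hold, and $Pg_{n,t,z}\to0$. Again by (\ref{t1}), uniformly,
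\[
P(g_{n,t,z}-g_{n,\tilde t,\tilde z})^2\to\tfrac12\sum_\pm E|x'(t-\tilde t)+z_\pm-\tilde z_\pm| .
\]
The same holds with $q$ in place of $c$. The two envelope sets can both occur only if $2C\delta(1+\|x\|)\ge c-q$. By dominated convergence their intersection has probability $o(f(c)\delta)$, so the cross covariances vanish.

By (\ref{ev}) and (\ref{ord}), the actual endpoints at $\theta=\delta t$ correspond to $z_\pm=o_p(1)$, at both levels. Thus (E3) shows that $Y_1(\delta t)/\sqrt{2nf(c)\delta}$ and $Y_2(\delta t)/\sqrt{2nf(q)\delta}$ converge jointly to independent copies of $W$. Since $\sqrt{n\delta B}=n\delta^2$, the process $c^2Y(\delta t)/(n\delta^2)$ converges to $W$. By (\ref{dec}), (\ref{sm}), (\ref{cnt}) and (\ref{gam2}),
\[
Z_n(a,t):=\frac{Q_n(\delta a,\delta t)-Q_n(0)-\Gamma_n(\delta a,\delta t)}{n\delta^2}\dto D_\infty a^2+A_\infty\|t\|^2+W(t)
\]
uniformly on compact sets, where $D_\infty$ and $A_\infty$ are the limits of $D$ and $A$.

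Because $\Gamma_n\ge0$ and (\ref{gam2}) holds, $Z_n(\hb/\delta)\le\inf_{\|t\|\le R}Z_n(0,t)+o_p(1)$ for every $R$. Also $\hb/\delta$ is tight by Lemma A.4, and the limit has a unique minimizer, at which $a=0$. The usual argmin argument (KP90, Theorem 2.7) gives $\hth/\delta\dto\arg\min\{A_\infty\|t\|^2+W(t)\}$. By scaling, this has the law of $A_\infty^{-2/3}T$.

\textbf{(iii)} Now $c\to\infty$ and $R_0\asymp1$. Fix $R$. By (\ref{dec}), (\ref{sm}) and (\ref{gam2}), uniformly on compact sets,
\begin{equation}\label{po}
c^{-2}\{Q_n(\rho a,\rho t)-Q_n(0)\}\ge a^2+\|t\|^2+K_n(\rho t)-K_n(0)-o_p(1),
\end{equation}
with equality up to $o_p(1)$ when $a=0$. Put
\[
v_n=-\G J_q/(2qf(q)),\qquad \zeta_{ni}=(|e_i|-c)/\rho-v_n,\qquad \xi_{ni}=\sgn(e_i)x_i .
\]
For $\|t\|\le R$, (\ref{m2}) gives $m_n(\rho t)=o_p(\rho)$ and $\alpha s_n(\rho t)=c+\rho v_n+o_p(\rho)$. Also $\max\|x_i\|=o_p(\sqrt n)$. Hence observation $i$ is retained at $\rho t$ if and only if $\zeta_{ni}\le\xi_{ni}'t+o_p(1)$, with a remainder uniform in $i$ and $t$. So only the points in $\mathcal A=\{|\zeta|\le R\|\xi\|+1\}$ can change status, and w.h.p.\ these all have $|e_i|>q$.

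Condition on the indicators $\one(|e_i|\le q)$, which determine $v_n=O_p(1)$. The $n/2+O_p(\sqrt n)$ remaining points are independent, with total intensity
\[
\{1+o_p(1)\}\,2n\rho f(c+\rho(\zeta+v_n))\,d\zeta\,P(d\xi).
\]
For $|v|\le\sqrt n/2$ we have $|2n\rho f(c+\rho v)-\lambda_n|\le o(1)|v|$. Moreover $E\|x\|^2<\infty$, so $nP(\|x\|>\sqrt n/(4R))\to0$. The intensity on $\mathcal A$ therefore converges in total variation to the finite measure $\lambda\,d\zeta\,P(d\xi)$. We may thus couple the points in $\mathcal A$ to coincide w.h.p.\ with those of the Poisson process.

Pass to a subsequence and a representation on which the remainders vanish almost surely. If $t^{(n)}\to t$, then $\liminf\{K_n(\rho t^{(n)})-K_n(0)\}\ge N_\lambda(t)$. If $t$ lies on no hyperplane, then $K_n(\rho t)-K_n(0)=N_\lambda(t)$ eventually. The hyperplanes through $T_\lambda$ have independent normals, so there is a direction $v$ with $\xi_j'v<0$ for all of them. The points $T_\lambda+\ep v$, for small $\ep>0$, lie on no hyperplane and have the same value of $N_\lambda$ as $T_\lambda$. By (\ref{po}) and uniqueness, $\hth/\rho\to T_\lambda$ whenever both lie in $\{\|t\|<R\}$. Both are tight, so we may let $R\to\infty$.

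\textbf{(iv)} Again $c\to\infty$, and $R_0=1$ for large $n$. Let $h=\min(R\rho,\eta_n)$, with $\eta_n$ as in Lemma A.4 and $R$ fixed, and take $M\ge R$. For large $R$, we have $\|\hb\|\le h$ with probability close to one. By (\ref{eh}), w.h.p.\ no observation lies in $E_h$. Then for $\|\beta\|\le h$ the sets $I(\theta)$, $\{i:|r_i(\beta)|\le c\}$ and $\{i:|e_i|\le c\}$ coincide, and so $Q_n(\beta)-Q_n(0)=L_n(\beta)$.

Note that $\sqrt n\,h\to\infty$. Using (\ref{sm}), compare $\hb$ first with $0$ and then with $V_n/(D\sqrt n)$. This gives $\sqrt n\,\hb=V_n/D+o_p(1)=\G(we)+o_p(1)$. \pend

\noindent\textbf{Proof of Lemma 3.1}

Write $\widetilde K(t)=K_n(t/\sqrt n)$. We show that $\widetilde K$ is nearly stationary and that its minima over distant balls are far apart. The minimum near the origin is then unlikely to be competitive.

\textbf{Step 1: invariance.} \emph{On each bounded set, the law of $\widetilde K$ changes by $o(1)$ in total variation if (a) $t$ is shifted by a fixed $t_0$, or (b) the first observation $(x_1,e_1)$ is replaced by $(0,+\infty)$.}

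Let $\mathcal O$ be the $\ep$-neighborhood of $\{0,\pm q,\pm\alpha_\infty q\}$, with $\ep$ small. Coarsen an observation with $e\notin\mathcal O$ by replacing it with $(0,e^*)$, where $e^*$ is a fixed point of the component of $\R\setminus\mathcal O$ containing $e$. We have $\max\|x_i\|=o_p(\sqrt n)$, and Lemma A.1 holds. So w.h.p.\ coarsening changes neither the order statistics defining $m_n$ and $s_n$ nor the status of any observation. It suffices to compare the coarsened samples.

The shift in (a) replaces $e$ by $e-x't_0/\sqrt n$. On $\mathcal O$, the density $f$ is bounded below, and $f$ is Lipschitz. So the contribution of $\mathcal O$ to the squared Hellinger distance of one observation is at most $C\ep\|t_0\|^2/n$. The probabilities of the components change by $O(1/n)$ and contribute $O(n^{-2})$. The distance between the samples is therefore at most $C\sqrt\ep\,\|t_0\|+o(1)$, and $\ep$ is arbitrary. In (b), the likelihood ratio of the unordered coarsened samples is the number of observations in the top component divided by its mean. This tends to one in $L_1$.

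\textbf{Step 2: the minima are far apart.} Fix $R$. Choose $L$ such that $X_0=\{x:\|x\|\le L,\ x^{(1)}\ge1/L\}$ has positive probability, where $x^{(1)}$ is the first coordinate. For $j\in\mathbb Z$, let $\mathcal B_j$ be the open ball of radius $R$ centered at $(jL(2RL+3),0,\dots,0)'$, and let $K_j^*=\min_{\mathcal B_j}\widetilde K$. Fix $j\ge1$ and put $\Delta=K^*_j-K^*_0$. \emph{We claim that $P(\Delta=k)\to0$ for every integer $k$.}

Since $\widetilde K$ is integer valued and upper semicontinuous, its minimum on $\mathcal B_j$ is attained at a rational point. Let $\sqrt n\,\theta^*$ be the first such point in a fixed enumeration. Put $\ell=\min\{(\alpha-1)q/4,n^{-1/2}\}$, so that $n\ell/\log n\to\infty$, and let
\[
S=\{(x,e):x\in X_0,\ b_n^+(\theta^*)-\ell<e-x'\theta^*\le b_n^+(\theta^*)\}.
\]
By Lemma A.1 and (E2), there is an event $\mathcal W$, symmetric in the observations and holding w.h.p., on which $P_nS\ge(1-\ep_n)PS$ and the following hold for $\sqrt n\,\theta\in\mathcal B_0\cup\mathcal B_j$:
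\begin{itemize}
\item $b_n^+(\theta)$ varies by at most $n^{-1/2}$;
\item the middle order statistics of the $u_i(\theta)$, and $s_n(\theta)-q$, are at most $q/8$ in absolute value;
\item some $u_i(\theta)-m_n(\theta)$ lies in $(s_n(\theta),s_n(\theta)+\ell]$.
\end{itemize}
The last property shows that the deviations defining $s_n(\theta)$ are at most $s_n(\theta)+\ell$.

Suppose that $\mathcal W$ holds and $(x_1,e_1)\in S$, and replace this observation by $(0,+\infty)$. On both balls the median is unchanged and the MAD cannot decrease, so $\widetilde K$ decreases by at most one. At $\theta^*$, the observation was retained and its deviation exceeded $\alpha s_n-\ell\ge s_n+\ell$. So the MAD is unchanged there, and $\widetilde K$ decreases by exactly one. For $\sqrt n\,\theta\in\mathcal B_0$ we have $x_1'(\theta^*-\theta)\ge3/\sqrt n$, and hence $u_1(\theta)>b_n^+(\theta)$. The observation was already trimmed there, and nothing changes.

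Every new minimizer in $\mathcal B_j$ is thus an old one, and $\theta^*$ remains a minimizer. Marking the modified sample by a prime, we obtain $\Delta'=\Delta-1$ and $S'=S$. The modified sample is independent of $(x_1,e_1)$. By exchangeability,
\begin{align*}
(1-\ep_n)P(\Delta=k,\mathcal W)&\le E\Big[\one(\Delta=k,\mathcal W)\frac{P_nS}{PS}\Big]=E\Big[\frac{\one(\Delta=k,\ \mathcal W,\ (x_1,e_1)\in S)}{PS}\Big]\\
&\le E\Big[\frac{\one(\Delta'=k-1,\ (x_1,e_1)\in S')}{PS'}\Big]=P(\Delta'=k-1).
\end{align*}
By Step 1(b), $P(\Delta=k)\le P(\Delta=k-1)+o(1)$. Iterating gives $N\,P(\Delta=k)\le1+o(1)$ for every fixed $N$, which proves the claim.

\textbf{Step 3: conclusion.} Fix $H$ and $C_0$. For $i=0,\dots,H$, let $\mathcal E_i$ be the event that $K_i^*\le K_j^*+C_0$ for all $j$ with $|j-i|\le H$. By Step 1(a), these events have the same probability up to $o(1)$. For $i\ne j$ we have $\mathcal E_i\cap\mathcal E_j\subset\{|K_i^*-K_j^*|\le C_0\}$, whose probability tends to zero by Steps 1 and 2. Hence $\limsup P(\mathcal E_0)\le1/(H+1)$.

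If $\sqrt n\|\hth\|<R$, then (\ref{prof}) and the definition of $\hb$ give $K^*_0\le K_n(\hth)\le K_j^*+O_p(1)$ for all $|j|\le H$. Letting $C_0\to\infty$, we get $\limsup P(\sqrt n\|\hth\|<R)\le1/(H+1)$. Both $H$ and $R$ are arbitrary. \pend

The last lemma controls the smallest retained count at levels close to one. It is proved by the first and second moment method. Put $\Lambda=\log n$ and $K^*(R)=\min\{K_n(\theta):\|\theta\|\le R/\sqrt n\}$.

\hd{Lemma A.6} Under the assumptions of Lemma 3.2,
\begin{equation}\label{sc}
K^*(1)-k_n=O_p(\Lambda),\qquad \sup_{1\le R\le\Lambda}\{K^*(1)-K^*(R)-R\}_+=O_p(1).
\end{equation}
Under those of Theorem 4.1(i), each fixed open ball contains, w.h.p., a point $t$ with $K_n(t/\sqrt n)=k_n$.

\hd{Proof}: If $\alpha=1$, then $K_n(\theta)=k_n$ almost surely for each fixed $\theta$, and there is nothing more to prove. So assume (A3). Put $\nu=2nf(q)$ and $\mu=\nu q(\alpha-1)\le C\Lambda$. Let $s^{[0]}(\theta)$ and $s^{[1]}(\theta)$ be the $k_n$th and $(k_n+1)$th smallest of the deviations $|u_i(\theta)-m_n(\theta)|$. With $s$ denoting either of them, put
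\[
v_i=|u_i(\theta)-m_n(\theta)|-s(\theta),\qquad \sigma_i=\sgn(u_i(\theta)-m_n(\theta)),\qquad N_g(\theta)=\#\{i:0<v_i\le g/\nu\}.
\]
The two versions of $N_g$ are written $N_g^{[0]}$ and $N_g^{[1]}$. Since $x$ is bounded, $m_n$, $s$ and all deviations are Lipschitz in $\theta$ with a fixed constant.

Let $\pi_g(k)=P(\mathrm{Poisson}(g)\le k)$. Fix $\eta\in(0,1)$, let $\Lambda/9\le g\le C\Lambda$ and $0\le k\le(1-\eta)g$, and write $\pi=\pi_g(k)$. Let $\theta\neq\tilde\theta$ range over the grid $n^{-1}\mathbb Z^d\cap\{\|\theta\|\le3\Lambda/\sqrt n\}$. Put $z=n\|\tilde\theta-\theta\|$ and $\mathcal E_\theta=\{N_g(\theta)\le k\}$. We first prove that, uniformly,
\begin{align}
P(\mathcal E_\theta)&=\{1+o(1)\}\pi,\label{p1}\\
P(\mathcal E_\theta\cap\mathcal E_{\tilde\theta})&\le C\pi z^2e^{-\min(z,\Lambda)/C}&&\text{if }z\le\Lambda^{12},\label{p2}\\
P(\mathcal E_\theta\cap\mathcal E_{\tilde\theta})&\le\{1+o(1)\}\pi^2&&\text{if }z>\Lambda^{12}.\label{p3}
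\end{align}
Call a probability \emph{negligible} if it is $O(n^{-j})$ for every $j$. Since $\pi\ge e^{-g}\ge n^{-C}$, negligible terms can be ignored.

\textbf{Step 1: one grid point.} Condition on the observations (at most three) that define $m_n(\theta)$ and $s(\theta)$, and on $\sigma_i$ and $\sgn(v_i)$ for all the others. Those others are then independent, each with $u_i(\theta)$ restricted to one of four intervals. By the Dvoretzky--Kiefer--Wolfowitz inequality, outside a negligible event the middle order statistics and $s-q$ are $O(n^{-1/3})$, and each interval holds $1+O(n^{-1/3})$ times its expected number of observations.

The points $(\sigma_i,x_i,v_i)$ with $0<|v_i|\le\Lambda^{13}/n$ then come from four binomial processes, with total intensity $\{1+O(n^{-1/3})\}(\nu/2)\,P(dx)\,dv$ for each sign $\sigma$. Compare them with the Poisson process of intensity $(\nu/2)\,P(dx)\,dv$ for each sign. On configurations of at most $n^{1/10}$ points the likelihood ratio is $1+o(1)$ uniformly, and larger configurations are negligible under both laws. So the probability of any event concerning these points is $1+o(1)$ times its Poisson probability, up to a negligible term. This gives (\ref{p1}).

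\textbf{Step 2: close pairs.} Let $h=\tilde\theta-\theta$ and $S=\{0<v\le g/\nu\}$. In the coordinates of Step 1, the observations counted by $N_g(\tilde\theta)$ satisfy $b_\sigma<v-\sigma x'h\le b_\sigma+g/\nu$, for some random $b_\pm$ with $|b_\pm|\le C\|h\|$. Round $b_\pm$ up to multiples of $1/n$. Then $\mathcal E_{\tilde\theta}$ implies that one of at most $Cz^2$ deterministic sets
\[
\tilde S=\{b_\sigma<v-\sigma x'h\le b_\sigma+g/\nu-1/n\}
\]
contains at most $k$ points. All these sets lie in the zone of Step 1, so we may compute in the Poisson model.

There $S$ has mass $g$ and $\tilde S$ has mass $g-2f(q)$. The mass $\vartheta$ of $S\setminus\tilde S$ satisfies
\[
\vartheta\ge\frac\nu2\sum_\sigma E\min(|\sigma x'h+b_\sigma|,\,g/\nu)\ge\min(z,g)/C,
\]
because $x'h/\|h\|$ has a uniformly bounded density. The count in $S$ equals $k-j$ with probability at most $(1-\eta)^j\pi$. Given this count, the count $X$ in $S\setminus\tilde S$ is binomial with mean at most $(1-\eta)\vartheta$. The count $X'$ in $\tilde S\setminus S$ is independent of it and Poisson with mean $\vartheta-2f(q)$. The set $\tilde S$ contains at most $k$ points exactly when $X'\le X+j$. With $\tau=(1-\eta)^{-1/2}$, that event has probability at most
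\[
\tau^jE\tau^XE\tau^{-X'}\le C\tau^j\exp\{(\tau-1)\tau^{-2}\vartheta-(1-\tau^{-1})\vartheta\}=C\tau^je^{-(1-1/\tau)^2\vartheta}.
\]
Summing over $j$ and over the sets $\tilde S$ gives (\ref{p2}).

\textbf{Step 3: distant pairs.} Let $\ell=\Lambda^6/n$. Call an observation \emph{hidden} if $0<v_i\le\ell$ at $\theta$. Condition on everything except the values $v_i$ of the hidden observations. These values do not affect $m_n(\theta)$ or $s(\theta)$, so they are conditionally independent. Outside a negligible event, their densities are $\{1+O(\ell)\}/\ell$ on $(0,\ell]$, and by Step 1 their number is $\nu\ell\{1+O(\Lambda^{-2})\}$.

At $\tilde\theta$, call the middle order statistics and the two numbers $m_n\pm s$ \emph{critical values}. Changing the hidden $v_i$ moves each residual by at most $\ell$ and each critical value by at most $3\ell$. Call a hidden observation \emph{shared} if, when all hidden $v_i$ are set equal to $\ell$, its residual at $\tilde\theta$ is within $10\ell$ of a critical value. A hidden observation that is not shared always stays more than $6\ell$ away from the critical values. As $g/\nu\le\ell$, its position has no effect on $N_g(\tilde\theta)$.

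The shared observations lie in at most eight sets of the form $\{|u(\theta)-b|\le12\ell,\ |u(\tilde\theta)-\tilde b|\le12\ell\}$, with $b,\tilde b\in\ell\mathbb Z$ bounded. By (A3), each such set has probability at most $C\ell^2/\|\tilde\theta-\theta\|\le C/n$. A union bound over $b$ and $\tilde b$ shows that at most $8\Lambda^2$ observations are shared, outside a negligible event.

Condition also on the shared $v_i$. Then $\mathcal E_{\tilde\theta}$ is determined. The conditional probability of $\mathcal E_\theta$ is at most $P(\mathrm{Bin}(n',p')\le k)$, where
\[
n'=\nu\ell\{1+O(\Lambda^{-2})\}\asymp\Lambda^6,\qquad p'=(1-C\ell)g/(\nu\ell).
\]
Here $n'p'=g+o(1)$, and $k^2/n'$, $kp'$ and $n'p'^2$ all tend to zero. So this binomial probability is $\{1+o(1)\}\pi$, and (\ref{p3}) follows from (\ref{p1}).

\textbf{Step 4: conclusion.} For a fixed ball $\mathcal B$, the set $\mathcal B/\sqrt n$ contains of order $n^{d/2}$ grid points. For each $\theta$, the sum of (\ref{p2}) over $\tilde\theta$ is $O(\pi)$. Chebyshev's inequality gives
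\begin{equation}\label{ch}
P\big(N_g(\theta)>k\text{ at all grid points of }\mathcal B/\sqrt n\big)\le o(1)+C/(n^{d/2}\pi_g(k)).
\end{equation}
By (\ref{m1}), w.h.p.\ $|\nu(\alpha-1)s_n(\theta)-\mu|\le1$ for all $\|\theta\|\le3\Lambda/\sqrt n$. We work on this event.

Suppose that $\mu\le\Lambda/8$. Take $g=\Lambda/3$ and $k=0$, so that $n^{d/2}\pi\ge n^{1/6}$. By (\ref{ch}), w.h.p.\ some grid point of $\mathcal B/\sqrt n$ has $s^{[1]}-s^{[0]}>g/\nu>2(\alpha-1)s_n$. At that point $\alpha s_n<s^{[1]}$, and so $K_n=k_n$. This proves the last assertion of the lemma, and also (\ref{sc}) in this case.

Suppose that $\mu>\Lambda/8$. Let $\theta^\circ$ be a grid point nearest to $\theta$. By the Lipschitz property, for a constant $C_1$,
\[
K_n(\theta^\circ)\le k_n+1+N^{[1]}_{\mu+1}(\theta^\circ),\qquad K_n(\theta)\ge k_n+N^{[0]}_{\mu-C_1}(\theta^\circ).
\]
Let $k^*$ be the least $k\ge0$ with $n^{d/2}\pi_\mu(k)\ge1$. Since $\mu\le C\Lambda$, Stirling's formula shows that $k^*\le(1-3\eta)\mu$ for a small fixed $\eta$. For $k\le(1-2\eta)\mu$ we have $\pi_\mu(k-1)\le(1-\eta)\pi_\mu(k)$ and $\pi_{\mu+O(1)}(k)\asymp\pi_\mu(k)$. By (\ref{ch}), for each fixed $j\ge0$,
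\[
P\big(K^*(1)>k_n+1+k^*+j\big)\le o(1)+C(1-\eta)^j .
\]
By (\ref{p1}) and a union bound, for all $j\ge0$ and $1\le R\le2\Lambda$, the inequality $K^*(R)\le k_n+k^*-1-j$ holds on our event with probability at most $CR^d(1-\eta)^j$. Take $j=j_0+R$, sum over integers $R$, and let $j_0\to\infty$. The two bounds together give (\ref{sc}). \pend

\noindent\textbf{Proof of Lemma 3.2}

By Lemma A.4, $\hb=o_p(1)$. Let $\theta^\circ$ attain $K^*(1)$. By (\ref{sm}) and Lemma A.5, $L_n(0,\theta^\circ)$ and $\Gamma_n(0,\theta^\circ)$ are $O_p(1)$. Compare $\hb$ with $(0,\theta^\circ)$ in (\ref{dec}), and put $\widehat R=\max(1,\sqrt n\|\hb\|)$. By (\ref{sm}) and $\Gamma_n\ge0$,
\[
D\widehat R^2/2\le O_p(1)+c^2\{K^*(1)-K^*(\widehat R)\}.
\]
Since $K^*(\widehat R)\ge k_n$, the first part of (\ref{sc}) gives $\widehat R^2=O_p(\Lambda)$. So $\widehat R\le\Lambda$ w.h.p. The second part now gives $\widehat R^2\le O_p(1)+C\widehat R$, that is, $\widehat R=O_p(1)$. \pend

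\noindent\textbf{Proof of Theorem 4.1(i) and of (\ref{int})}

Both $\sqrt n\,\hth$ and $t_n$ are tight. Cover a large ball by finitely many balls of radius $\ep$. By Lemma A.6, w.h.p.\ each of them contains a $t$ with $K_n(t/\sqrt n)=k_n$, the least possible value. When $t_n$ lies in the large ball, (\ref{prof}) therefore gives $\|\sqrt n\,\hth-t_n\|^2\le4\ep^2+o_p(1)$. Hence $\sqrt n\,\hth=t_n+o_p(1)$, and (i) follows from the central limit theorem.

In cases (i)--(iii) we have $\hth=o_p(n^{-1/4})$, by Lemma 3.2, Lemma A.4 and (\ref{ord}). By (\ref{pa}) and the definition of $\hb$, $\widehat a=\bar u(\hth)+o_p(n^{-1/2})$. So (\ref{int}) follows from Lemma A.2. In case (iv) it follows from the expansion already proved, since $U_n=\G e+o_p(1)$ when $c\to\infty$. \pend

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
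\item Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 323--375.
\item Chernoff, H. (1964). Estimation of the mode. \emph{Ann. Inst. Statist. Math.} 16, 31--41.
\item Gervini, D. and Yohai, V. J. (2002). A class of robust and fully efficient regression estimators. \emph{Ann. Statist.} 30, 583--616.
\item Johansen, S. and Nielsen, B. (2016). Asymptotic theory of outlier detection algorithms for linear time series regression models. \emph{Scand. J. Statist.} 43, 321--348.
\item Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.
\item Rousseeuw, P. J. (1984). Least median of squares regression. \emph{J. Amer. Statist. Assoc.} 79, 871--880.
\item Rousseeuw, P. J. and Leroy, A. M. (1987). \emph{Robust Regression and Outlier Detection}. Wiley.
\item Seo, M. H. and Otsu, T. (2018). Local M-estimation with discontinuous criterion for dependent and limited observations. \emph{Ann. Statist.} 46, 344--369.
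\item Song, R., Banerjee, M. and Kosorok, M. R. (2016). Asymptotics for change-point models under varying degrees of mis-specification. \emph{Ann. Statist.} 44, 153--182.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item V\'{\i}\v{s}ek, J. \'A. (2006). The least trimmed squares. Part III: Asymptotic normality. \emph{Kybernetika} 42, 203--224.
\item Wu, M. and Zuo, Y. (2009). Trimmed and Winsorized means based on a scaled deviation. \emph{J. Statist. Plann. Inference} 139, 350--365.
\item Yohai, V. J. (1987). High breakdown-point and high efficiency robust estimates for regression. \emph{Ann. Statist.} 15, 642--656.
\item Zuo, H. and Zuo, Y. (2022). Least sum of squares of trimmed residuals regression. arXiv:2202.10329. Published in \emph{Electron. J. Statist.} 17 (2023), 2416--2446. Statement numbers refer to the arXiv text.
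\item Zuo, Y. (2022). Asymptotic normality of the least sum of squares of trimmed residuals estimator. arXiv:2204.00700.
\item Zuo, Y. and Zuo, H. (2025). On the super-efficiency and robustness of the least squares of depth-trimmed regression estimator. arXiv:2501.14791.
\end{list}
\end{document}
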